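# A short proof of asymptotic normality for cluster-based Sliced Inverse Regression

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* primary 62G05; secondary 62G20

*Keywords:* Sliced Inverse Regression (SIR); Clustering; Linearity condition; Least squares; Asymptotic normality

**Abstract.** Cluster-based Sliced Inverse Regression computes one direction in each cell of a partition of the predictor space and merges the results by a second eigendecomposition. Kuentz and Saracco (2010) proved that, in a single index model with fixed clusters and slices and a linearity condition in each cluster, the estimator is asymptotically normal. We give a short proof that uses no earlier result on SIR and no eigenvector perturbation theorem. The estimator is exactly a linear combination of least squares slopes, and only the limits of the coefficients matter. The law of large numbers, the central limit theorem and Slutsky's lemma then suffice. We spell out the nondegeneracy, scaling and moment conditions implicit in the original statement, and obtain the limiting covariance in closed form. Under a rank condition in each cluster, the argument extends to the estimated projector in multiple indices models.

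## 1. Introduction

A single index model links a response $y$ to a predictor $\mathbf x\in\mathbb R^p$ through

$$y=f(\mathbf x'\beta,\varepsilon),\tag{1}$$

with $f$ and $\beta\ne0$ unknown and $\varepsilon$ independent of $\mathbf x$. The target is the line spanned by $\beta$, called the effective dimension reduction (e.d.r.) space. Sliced Inverse Regression (SIR), due to Li (1991) and Duan and Li (1991), estimates it by a leading eigenvector, provided that $\mathbb E(\mathbf x|\mathbf x'\beta)$ is affine in $\mathbf x'\beta$. Building on Li, Cook, and Nachtsheim (2004), Kuentz and Saracco (2010) require this only within clusters. They run SIR in each cluster, collect the directions in a matrix $\hat B$, and take the leading eigenvector $\hat b$ of $\hat B\hat B'$. Related pooled estimators have been studied for strata (Chavent et al., 2011), data streams (Chavent et al., 2014) and mixtures (Luo & Guo, 2023).

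The main result of Kuentz and Saracco, their Theorem 3, is the asymptotic normality of $\hat b$. Its proof imports the limit law of SIR from Saracco (1997). It carries that law to $\hat B\hat B'$ by the Delta method, using Kronecker products and vec-permutation matrices, and then to $\hat b$ by an imported eigenvector perturbation lemma.

We avoid all three stages. Each of the two eigenvector equations expresses its solution as a linear combination of vectors close to the e.d.r. space. Together they express $\hat b$ as a combination of least squares slopes. To first order, an error in a coefficient moves this combination only along the e.d.r. space, and the constraint $\|\hat b\|=1$ already determines that component. We therefore need only the limits of the coefficients. One elementary lemma supplies them for both eigenvector problems.

The ingredients have precedents. Chen and Li (1998) view SIR as least squares with a transformed response, and Lin, Zhao, and Liu (2019) turn the eigenvector equation into a regression. Slopes of slice indicators underlie the method of Cook and Ni (2005), and appear cluster by cluster in Luo and Guo (2023). Identity (3) below is a partialling-out argument in the manner of Frisch and Waugh (1933); compare Ma and Zhu (2012). Projecting an eigenvector equation on the complement of its target is familiar from Davis and Kahan (1970). For one cluster, asymptotic normality goes back to Duan and Li (1991), and the influence function is known (Prendergast, 2005; Prendergast & Smith, 2019). Our contribution is the short, self-contained derivation for the two-stage estimator.

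Section 2 treats the single index model and checks that our covariance matrix equals the published one. Section 3 gives the extension to several indices, which the main proof does not use. Section 4 concludes.

## 2. Approach for single index model

Put $b=\beta/\|\beta\|$ and $Q=I_p-bb'$. A *leading* eigenvector is one associated with the largest eigenvalue.

### 2.1. Population version

Let $C_1,\dots,C_c$ partition $\mathbb R^p$, with $\pi_j=\mathbb P(\mathbf x\in C_j)>0$. We write $\mathbb E_j$, $\mathbb V_j$ and $\mathrm{Cov}_j$ for moments given $\mathbf x\in C_j$. The following objects all depend on $j$, but we omit that index.

The range of $y$ is cut into finitely many slices $s_h$, with indicators $\delta_h=\mathbb I_{[y\in s_h]}$ and probabilities $p_h=\mathbb E_j(\delta_h)>0$. Let

$$\mu=\mathbb E_j(\mathbf x),\qquad \Sigma=\mathbb V_j(\mathbf x),\qquad d_h=\mathbb E_j(\mathbf x|y\in s_h)-\mu,\qquad M=\sum_hp_hd_hd_h'.$$

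In every cluster we assume linearity and nondegeneracy:

- **(LC)** $\mathbb E_j(\mathbf x|\mathbf x'b)$ is affine in $\mathbf x'b$.
- **(ND)** $\Sigma$ is finite and invertible, and $M\neq0$.

Let $b^{(j)}$ be a leading eigenvector of $\Sigma^{-1}M$, and let $B=[b^{(1)},\dots,b^{(c)}]$.

Define the centered index, its mean within the observed slice, and the ratio of their variances:

$$t=b'(\mathbf x-\mu),\qquad \tau=\sum_h(b'd_h)\delta_h,\qquad \rho=\mathbb V_j(t)^{-1}\mathbb V_j(\tau).$$

By (LC), the residual $\xi=\mathbf x-\mathbb E_j(\mathbf x|t)$ equals $\mathbf x-\mu-at$ for a constant vector $a$. The least squares slopes of $\delta_h$ on $\mathbf x$ and on $t$ are

$$\gamma_h=\Sigma^{-1}\mathrm{Cov}_j(\mathbf x,\delta_h),\qquad k_h=\mathbb V_j(t)^{-1}\mathrm{Cov}_j(t,\delta_h).$$

Since $\mathrm{Cov}_j(\mathbf x,\delta_h)=p_hd_h$, we have

$$\Sigma^{-1}M=\sum_h\gamma_hd_h'.\tag{2}$$

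Since $\mathrm{Cov}_j(\mathbf x,t)=\Sigma b$ and $\delta_h-k_ht$ is uncorrelated with $t$, we also have

$$\gamma_h-k_hb=\Sigma^{-1}\mathrm{Cov}_j(\mathbf x,\delta_h-k_ht)=\Sigma^{-1}\mathrm{Cov}_j(\xi,\delta_h-k_ht).\tag{3}$$

**Theorem 1.** *Under model* (1), (LC) *and* (ND), *we have in every cluster*

$$\gamma_h=k_hb,\qquad \sum_hk_h\,b'd_h=\rho>0.\tag{4}$$

*Consequently $b^{(j)}=\alpha_jb$ with $\alpha_j\ne0$, and $BB'=\lambda bb'$ with $\lambda=\sum_j\alpha_j^2$.*

**Proof.** Conditioning on $\mathbf x\in C_j$ preserves the independence of $\mathbf x$ and $\varepsilon$, so $\mathbb E_j(\xi|t,\varepsilon)=0$. As $\delta_h$ is a function of $(t,\varepsilon)$,

$$\mathbb E_j(\xi)=\mathbb E_j(\xi t)=\mathbb E_j(\xi\delta_h)=0.\tag{5}$$

Thus (3) gives $\gamma_h=k_hb$. From $k_h=p_hb'd_h/\mathbb V_j(t)$ we get $\sum_hk_hb'd_h=\sum_hp_h(b'd_h)^2/\mathbb V_j(t)=\rho$. This is positive because, by (2), $M\ne0$ forces some $k_h\neq0$. Finally, $\Sigma^{-1}M=b\,(\sum_hk_hd_h)'$ has rank one, and $b$ is its eigenvector for the eigenvalue $\rho$. □

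### 2.2. Sample version

Of the observations $(\mathbf x_i,y_i)$, $i=1,\dots,n$, let $n_j$ fall in $C_j$. Bars denote averages over these $n_j$ points, and hats denote quantities computed from their empirical distribution. Let $\hat b^{(j)}$ be a leading eigenvector of $\hat\Sigma^{-1}\hat M$, and let $\hat B=[\hat b^{(1)},\dots,\hat b^{(c)}]$. The cluster-based SIR estimator $\hat b$ is a unit leading eigenvector of $\hat B\hat B'$.

Write $\hat b^{(j)}=\hat\alpha_j\hat u_j$ with $\hat\alpha_j=\|\hat b^{(j)}\|$. We fix the arbitrary signs by $\alpha_j>0$, $b'\hat u_j\ge0$ and $b'\hat b\ge0$.

Identities (2) and (3) are algebraic. They therefore hold for the empirical distribution too, with the same variables $t=b'(\mathbf x-\mu)$ and $\xi=\mathbf x-\mu-at$.

### 2.3. Asymptotic theory

We use the following assumptions.

- **(H1)** The observations are independent copies of $(\mathbf x,y)$. The clusters and slices are fixed and have positive probabilities.
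- **(H2)** The eigenvectors are scaled consistently: $\hat\alpha_j\to_p\alpha_j$ for each $j$.
- **(H3)** $\mathbb E_j(\|\xi\|^2t^2)<\infty$ for each $j$.

*Comment on the assumptions.* (H1) restates (A1)–(A4) of Kuentz and Saracco (2010), since for a fixed cluster $n_j\to\infty$ amounts to $\pi_j>0$. The other conditions are left implicit in their statement.

Without (ND), the direction of $b^{(j)}$ is undefined. Condition (H2) covers both usual scalings, unit length and $\hat b^{(j)\prime}\hat\Sigma\hat b^{(j)}=b^{(j)\prime}\Sigma b^{(j)}=1$; see Step 2 of the proof. Condition (H3) follows from $\mathbb E\|\mathbf x\|^4<\infty$. It holds exactly when the covariance matrix in (7) is finite, because $\tau$ is bounded, $\xi\in b^\perp$, and $Q\Sigma^{-1}$ is injective on $b^\perp$.

For a function $Z$ of $(\mathbf x,y)$, put

$$\mathbb G_j(Z)=\frac1{\pi_j\sqrt n}\sum_{i=1}^n\mathbb I_{[\mathbf x_i\in C_j]}\,Z(\mathbf x_i,y_i).$$

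Let $\omega_j=\alpha_j^2/\lambda$ and, with the quantities of cluster $j$, let $\varphi_j=(\tau/\rho-t)\,Q\Sigma^{-1}\xi$.

**Theorem 2.** *Under model* (1), (LC), (ND) *and* (H1)–(H3),

$$\sqrt n(\hat b-b)=\sum_{j=1}^c\omega_j\mathbb G_j(\varphi_j)+o_p(1).\tag{6}$$

*In particular, $\hat b=b+O_p(n^{-1/2})$ and*

$$\sqrt n(\hat b-b)\to_d\mathcal N(0,\Gamma_U),\qquad \Gamma_U=\sum_{j=1}^c\frac{\omega_j^2}{\pi_j}\,\mathbb E_j(\varphi_j\varphi_j').\tag{7}$$

Appendix A contains the proof. The statement includes Theorems 2 and 3 of Kuentz and Saracco (2010), as the following comparison shows.

*Comment on the covariance matrix.* Their formula (18) is

$$[b'\otimes N^+]\,D\Gamma D'\,[b\otimes N^+].\tag{8}$$

Here $N^+$ is the Moore–Penrose inverse of $N=BB'-\lambda I_p$, and $D$ is the Jacobian of $\mathrm{vec}(B)\mapsto\mathrm{vec}(BB')$. The matrix $\Gamma$ is the covariance of $\mathrm{vec}(W)$, where $W$ has independent columns $W^{(j)}$ distributed as the Gaussian limits of $\sqrt n(\hat b^{(j)}-b^{(j)})$.

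In other words, (8) is the covariance of $N^+(WB'+BW')b$. Since $N^+=-Q/\lambda$ and $QB=0$, this vector equals $-\lambda^{-1}\sum_j\alpha_jQW^{(j)}$. Now $QW^{(j)}$ is the limit in law of $\hat\alpha_j\sqrt n\,Q\hat u_j$, so by (12) below its covariance is $\alpha_j^2\pi_j^{-1}\mathbb E_j(\varphi_j\varphi_j')$. Hence (8), whenever it is defined, equals the matrix in (7).

## 3. Extension to multiple indices model

Now let $\beta$ in (1) be a $p\times K$ matrix of rank $K$, and let the columns of $b$ be an orthonormal basis of its range $E$. Put $P_E=bb'$ and $Q=I_p-P_E$. With the definitions of Section 2.1, $t$, $\tau$ and $k_h$ become $K$-vectors and $\rho$ becomes a $K\times K$ matrix.

Let $\hat u_j$ be an orthonormal basis of the span of $K$ leading eigenvectors of $\hat\Sigma^{-1}\hat M$. The estimate $\hat P$ of $P_E$ is the orthogonal projector onto the span of $K$ leading eigenvectors of $\sum_j\hat u_j\hat u_j'$.

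**Theorem 3.** *Assume this model,* (LC), (ND) *and* (H1). *Suppose that in every cluster $M$ has rank $K$ and $\mathbb E_j(\|\xi\|^2\|t\|^2)<\infty$. Then, with $\varphi_j=Q\Sigma^{-1}\xi\,(\tau'\rho^{-1}-t')$,*

$$\sqrt n(\hat P-P_E)=\frac1c\sum_{j=1}^c\mathbb G_j(\varphi_jb'+b\varphi_j')+o_p(1).$$

*In particular, $\sqrt n(\hat P-P_E)$ has a centered Gaussian limit.*

Kuentz and Saracco (2010, Section 3.3) announce the normality of this projector without a detailed proof. We give one in Appendix B. We make no claim about individual pooled eigenvectors, since the population pooled matrix is $cP_E$ and singles out no basis of $E$.

## 4. Concluding remarks

The proof rests on two facts, each used twice. Identity (3) identifies the e.d.r. direction in the population and gives the error of the slopes in the sample. Lemma 1 below handles both SIR and the pooling step.

Like assumptions (A2) and (A3) of the original theorem, our results require fixed clusters and slices. They do not cover a $k$-means partition fitted to the same data, nor slices placed at empirical quantiles. For the latter issue in ordinary SIR, see Portier (2014).

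## Appendix A. Proof of Theorem 2

By the law of large numbers, $n_j/n$, $\hat p_h$, $\hat\Sigma$, $\hat d_h$, $\hat\gamma_h$ and $\hat k_h$ converge in probability to their population values. All identities below are understood on events whose probability tends to one.

*Step 1: A leading eigenvector as a linear combination*

If $v$ is a unit vector with $b'v\ge0$, then

$$\|v-b-Qv\|=1-b'v\le1-(b'v)^2=\|Qv\|^2.\tag{9}$$

**Lemma 1.** *Let $\hat A=\sum_{l=1}^m\hat g_l\hat e_l'$ have real eigenvalues, with $m$ fixed. Suppose that $\hat g_l\to_pg_l\in\mathrm{Span}(b)$ and $\hat e_l\to_pe_l$, where the limits are constants and $\theta=\sum_le_l'g_l>0$. If $\hat v$ is a unit leading eigenvector of $\hat A$ with $b'\hat v\geq0$, then*

$$\hat v\to_pb\qquad\text{and}\qquad\hat v=\sum_l\big(e_l'b/\theta+o_p(1)\big)\,\hat g_l.$$

**Proof.** The largest eigenvalue satisfies $\hat\theta\ge\mathrm{Trace}(\hat A)/p\to_p\theta/p>0$. The eigenvector equation therefore reads

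$$\hat v=\sum_l\hat w_l\hat g_l,\qquad \hat w_l=\hat e_l'\hat v/\hat\theta=O_p(1).$$

Since $Q\hat g_l\to_p0$, we get $Q\hat v\to_p0$, and so $\hat v\to_pb$ by (9). Then $\hat\theta=\hat v'\hat A\hat v\to_p\theta$, whence $\hat w_l\to_pe_l'b/\theta$. □

*Step 2: Application to the two eigenvector problems*

The matrix $\hat\Sigma^{-1}\hat M=\sum_h\hat\gamma_h\hat d_h'$ is similar to a symmetric matrix, so its eigenvalues are real. By (4), Lemma 1 applies with $\theta=\rho$, and $\hat u_j\to_pb$. (This does not use (H2). For the $\hat\Sigma$-scaling it proves (H2), since $\hat\alpha_j^{-2}=\hat u_j'\hat\Sigma\hat u_j\to_pb'\Sigma b=\alpha_j^{-2}$.)

Lemma 1 now applies to $\hat B\hat B'=\sum_j\hat u_j(\hat\alpha_j^2\hat u_j)'$ with $\theta=\lambda$. The two applications give

$$\hat u_j=\sum_h\big(b'd_h/\rho+o_p(1)\big)\hat\gamma_h,\qquad \hat b=\sum_j\big(\omega_j+o_p(1)\big)\hat u_j.\tag{10}$$

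*Step 3: Expansion of the slopes*

Multiplying the empirical form of (3) by $Q$ yields

$$Q\hat\gamma_h=Q\hat\Sigma^{-1}\big[\widehat{\mathrm{Cov}}_j(\xi,\delta_h)-\hat k_h\widehat{\mathrm{Cov}}_j(\xi,t)\big].$$

Let $r$ be $\delta_h-p_h$ or $t$, so that $\bar r\to_p0$. By (5) and (H3), both $\xi$ and $\xi r$ are centered and square integrable in the cluster. Hence $\mathbb G_j(\xi)$ and $\mathbb G_j(\xi r)$ are $O_p(1)$, and

$$\sqrt n\,\widehat{\mathrm{Cov}}_j(\xi,r)=\frac{n\pi_j}{n_j}\big[\mathbb G_j(\xi r)-\bar r\,\mathbb G_j(\xi)\big]=\mathbb G_j(\xi r)+o_p(1).$$

It follows that

$$\sqrt n\,Q\hat\gamma_h=\mathbb G_j\big((\delta_h-p_h-k_ht)\,Q\Sigma^{-1}\xi\big)+o_p(1)=O_p(1).\tag{11}$$

*Step 4: Asymptotic distribution of $\hat b$*

By (4) and $\sum_hp_hd_h=0$,

$$\sum_h\frac{b'd_h}{\rho}\,(\delta_h-p_h-k_ht)=\frac\tau\rho-t.$$

Multiply (10) by $\sqrt n\,Q$ and insert (11). Each $o_p(1)$ in (10) multiplies an $O_p(1)$ vector, so

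$$\sqrt n\,Q\hat u_j=\mathbb G_j(\varphi_j)+o_p(1),\qquad \sqrt n\,Q\hat b=\sum_j\omega_j\mathbb G_j(\varphi_j)+o_p(1).\tag{12}$$

By (9), $\hat b-b=Q\hat b+O_p(n^{-1})$, which proves (6).

The leading term of (6) is $n^{-1/2}$ times a sum of $n$ independent copies of the centered vector $\sum_j\omega_j\pi_j^{-1}\mathbb I_{[\mathbf x\in C_j]}\varphi_j$. The clusters are disjoint, so this vector has covariance $\Gamma_U$. The central limit theorem gives (7). □

## Appendix B. Proof of Theorem 3

The derivations of (2), (3), (5) and (11) are unchanged, with $bk_h$ and $k_h't$ in place of $k_hb$ and $k_ht$. Thus $\gamma_h=bk_h$ and $b'\Sigma^{-1}Mb=\sum_hk_hd_h'b=\rho$. Since $M$ has rank $K$, the vectors $k_h=p_h\mathbb V_j(t)^{-1}b'd_h$ span $\mathbb R^K$. Hence $\mathbb V_j(\tau)$ is positive definite and $\det\rho>0$.

*Step 1: Matrix form of Lemma 1*

Let $\hat A$ be diagonalizable with nonnegative eigenvalues. Suppose that $\hat A\to_pA$, where $QA=0$ and $\Theta=b'Ab$ has positive determinant. Let $\hat v$ be an orthonormal basis of the span of $K$ leading eigenvectors of $\hat A$. By the polar decomposition we may choose this basis so that $S=b'\hat v$ is symmetric and positive semidefinite. Then $0\preceq I_K-S\preceq I_K-S^2=\hat v'Q\hat v$, so in operator norm

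$$\|\hat v-b-Q\hat v\|\le\|Q\hat v\|^2.\tag{13}$$

We have $\hat A\hat v=\hat v\hat\Theta$ with $\hat\Theta=\hat v'\hat A\hat v=O_p(1)$. Among the $\binom pK$ products of $K$ eigenvalues of $\hat A$, the largest is $\det\hat\Theta$. The sum of these products is, up to sign, a coefficient of the characteristic polynomial, and it converges in probability to $\det\Theta>0$. Cramer's rule then gives $\hat\Theta^{-1}=O_p(1)$.

Therefore $Q\hat v=Q\hat A\hat v\hat\Theta^{-1}\to_p0$. By (13), $\hat v\to_pb$, so $\hat\Theta\to_p\Theta$ and

$$Q\hat v=Q\hat A\,\big(b\Theta^{-1}+o_p(1)\big).\tag{14}$$

*Step 2: Asymptotic distribution of $\hat P$*

Choose all bases as in Step 1, which does not affect $\hat P$. Apply (14) to $\sum_h\hat\gamma_h\hat d_h'$, with $\Theta=\rho$. Since

$$\sum_h(\delta_h-p_h-t'k_h)\,d_h'b\,\rho^{-1}=\tau'\rho^{-1}-t',$$

expansion (11) gives $\sqrt n\,Q\hat u_j=\mathbb G_j(\varphi_j)+o_p(1)$.

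Next apply (13) and (14) to $\sum_j\hat u_j\hat u_j'$, with $\Theta=cI_K$. The resulting basis $\hat b$ satisfies

$$\sqrt n(\hat b-b)=\frac1c\sum_j\mathbb G_j(\varphi_j)+o_p(1).$$

Finally, $\hat P-P_E=(\hat b-b)b'+b(\hat b-b)'+O_p(n^{-1})$. This gives the stated expansion, and the central limit theorem gives the Gaussian limit. □
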